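# Beyond Negative Correlation: Matroids and Geodesic Log-Concavity of Gaussian Stars

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected-precision metric of Brinkmann et al. is meant to keep interpolation paths in high-likelihood regions of a Gaussian mixture. They prove that the log-density of a diagonal Gaussian star is concave along all geodesics when its precisions are negatively correlated everywhere. We ask which arrangements of components can have this concavity at all.

For components concentrated around coordinate subspaces, with one signal variance and one noise variance, we give an exact answer. A star is geodesically log-concave at some noise level if and only if its maximal coordinate sets are the bases of a matroid and its weights factorize in a prescribed way. For components of equal dimension, it is geodesically log-concave at every noise level if and only if its weights are Rayleigh. With equal weights, these statements characterize matroids and Rayleigh matroids by Riemannian convexity.

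We also settle both questions for every real power of the expected precision. The square is the smallest power at which a star of this kind with more than one component can remain geodesically log-concave as its components become thin.

## 1 Introduction

Pullback geometry transfers paths from a latent space to data space through an invertible flow [2]. A useful guarantee for such paths is geodesic log-concavity, under which the latent density along a geodesic never falls below its smaller endpoint value. To treat mixtures of manifolds, Brinkmann et al. [1] use a Gaussian-mixture latent density and the metric $g=P^2$, where $P$ is the responsibility-weighted precision. For centred diagonal components, called Gaussian stars, they derive a pointwise criterion and a sufficient condition for the guarantee to hold globally.

This leaves open which configurations of manifolds the geometry can accommodate. Consider four components in $\mathbb R^4$, concentrated around the coordinate planes $13$, $14$, $23$ and $24$. If their weights satisfy $w_{13}w_{24}=w_{14}w_{23}$, the guarantee holds however thin the components are. We show that if this equation fails, so does the guarantee, even for nearly spherical components. For the two planes $12$ and $34$, no choice of weights works.

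The example raises three questions. Which arrangements admit the guarantee? Which retain it as the noise vanishes? What is the role of the square in $P^2$? Our contributions answer them for unions of coordinate subspaces:

- We characterize the stars that are geodesically log-concave at some noise level. Every matroid occurs, including those with positive correlations, which the sufficient condition of [1] cannot reach.
- We show that this sufficient condition becomes necessary in the small-noise limit. Its failure is then visible within a bounded number of noise widths of the mode.
- We extend both classifications to $g=P^\alpha$ for all real $\alpha$, and find a transition at $\alpha=2$.

Section 2 fixes the model, Section 3 states the results, and Section 4 gives examples. Appendix A discusses related work, Appendix B collects the matroid facts used, and Appendix C contains the proofs.

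## 2 Background

For a mixture $p=\sum_k w_k\mathcal N(\mu_k,A_k)$, the responsibilities and expected precision are

$$\gamma_k(z)=\frac{w_k\mathcal N(z;\mu_k,A_k)}{p(z)},\qquad P(z)=\sum_k\gamma_k(z)A_k^{-1}.$$

We call $p$ *geodesically log-concave* if $\log p$ is concave along every affinely parametrized geodesic. The metric is $g=P^2$ unless another power is specified.

Let $\mathcal F$ be a nonempty family of subsets of $[d]=\{1,\dots,d\}$. Let $\pi$ be a positive probability vector on $\mathcal F$, with smallest entry $\pi_*$. For $0<\varepsilon<\sigma$, let $A_S$ be diagonal with entries $\sigma^2$ on $S$ and $\varepsilon^2$ elsewhere. The *subspace star* of $\pi$ at *noise level* $\varepsilon/\sigma$ is

$$p=\sum_{S\in\mathcal F}w_S\,\mathcal N(0,A_S),\qquad w_S\propto\pi_S\,(\sigma/\varepsilon)^{|S|}.$$

This is a continuous spike-and-slab density [3] with an arbitrary law on the active coordinates. The vector $\pi$ consists of the responsibilities at the origin, and is held fixed as the noise level varies. When all components have the same dimension, $w=\pi$.

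A dilation changes every metric $P^\alpha$ by a constant factor. We therefore normalize $\varepsilon^{-2}=\kappa$ and $\sigma^{-2}=\kappa-1$, where $\kappa>1$. Thin components correspond to $\kappa\downarrow1$, and nearly spherical ones to $\kappa\to\infty$. With $h_i=z_i^2/2$ and $h(S)=\sum_{i\in S}h_i$, the responsibilities are

$$\gamma_S\propto\pi_S\,e^{h(S)}.$$

Regard $S$ as a random set with law $\gamma$, and put

$$X_i=\mathbf 1\{i\in S\},\qquad m_i=\mathbb E_\gamma X_i,\qquad C_{ij}(h)=\operatorname{Cov}_\gamma[X_i,X_j].$$

Then $P=\operatorname{diag}(\rho_i)$ with $\rho_i=\kappa-m_i$, and $C$ is the precision covariance of [1].

## 3 Geodesic Log-Concavity of Subspace Stars

### 3.1 Admissible arrangements

We call $\pi$ *matroidal* if it has two properties.

- **(M1)** The inclusion-maximal members of $\mathcal F$ are the bases of a matroid $M$ on $[d]$.
- **(M2)** For every $U\subseteq[d]$, the sets $S\cap U$ and $S\setminus U$ are statistically independent under $\pi$ conditioned on the event $E_U=\{|S\cap U|=\operatorname{rk}U\}$.

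Here $\operatorname{rk}$ is the rank function of $M$. Thus (M2) says that once $S$ uses as many coordinates of $U$ as possible, which ones it uses carries no information about the rest. Both properties survive multiplication of $\pi_S$ by $e^{\eta(S)}$, for any $\eta\in\mathbb R^d$. They can therefore be checked on $\pi$, $w$ or $\gamma$.

**Theorem 1 (Some noise level).** *The following are equivalent.*

1. *The subspace star of $\pi$ is geodesically log-concave at some noise level.*
2. *The distribution $\pi$ is matroidal.*
3. *The star is geodesically log-concave whenever $\sigma^2/\varepsilon^2\le1+\pi_*^3/(20d^2)$.*

In particular, all maximal components must have the same dimension. Necessity comes from the boundaries where responsibility passes between components: two maximal components can share such a boundary only if they differ by a single coordinate exchange. Sufficiency rests on a covariance inequality (Lemma 9), which controls positive correlations by variances, uniformly in $z$.

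### 3.2 Thin components

**Theorem 2 (Every noise level).** *The following are equivalent.*

1. *The subspace star of $\pi$ is geodesically log-concave at every noise level.*
2. *It is geodesically log-concave along a sequence of noise levels tending to zero.*
3. *The precision covariances satisfy*

$$C_{ij}(h)\le0\qquad\text{for all } i\ne j \text{ and } h\in[0,\infty)^d.\tag{R}$$

*If (R) fails, there is a constant $R_0=R_0(\pi)$ such that, at all sufficiently small noise levels, concavity fails at a point with $\|z\|\le R_0\varepsilon$ and $p(z)\ge e^{-R_0^2/2}p(0)$.*

The implication from (R) to the first statement is due to [1]. When all members of $\mathcal F$ have the same size, adding a constant to every $h_i$ leaves $\gamma$ unchanged. Condition (R) is then exactly the *Rayleigh* condition of [4, 5].

**Corollary 3 (Equal dimensions).** *Let $\mathcal F$ consist of $r$-element sets, and put $w_S=0$ for $S\notin\mathcal F$. The star is geodesically log-concave at some noise level if and only if $\mathcal F$ is the set of bases of a matroid and the following holds. For $|J|=r-2$ and distinct $i,j,k,l\notin J$, if one of*

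$$w_{Jij}w_{Jkl},\qquad w_{Jik}w_{Jjl},\qquad w_{Jil}w_{Jjk}\tag{1}$$

*vanishes, then the other two are equal. Here $Jij$ means $J\cup\{i,j\}$.*

*With equal weights, the star is geodesically log-concave at some noise level exactly when $\mathcal F$ is the set of bases of a matroid. It is so at every noise level exactly when that matroid is Rayleigh.*

The range of noise levels in Theorem 1 must depend on the arrangement.

**Proposition 4.** *For each noise level, there is a matroid whose bases, with equal weights, give a star that is not geodesically log-concave at that level.*

### 3.3 The role of the square

**Theorem 5 (All powers).** *Let $\alpha\in\mathbb R$. The following table gives necessary and sufficient conditions for the subspace star of $\pi$ to be geodesically log-concave under $g=P^\alpha$.*

| Power | At some noise level | At every noise level |
|---|---|---|
| $\alpha<2$, $\alpha\ne1$ | $\mathcal F$ has one maximal member | $\mathcal F$ has one member |
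| $\alpha=1$ | no condition | $\mathcal F$ has one member |
| $\alpha\ge2$ | $\pi$ is matroidal | $\pi$ satisfies (R) |

*The last column is unchanged if only a sequence of noise levels tending to zero is required.*

In [1], the square is inherited from the score-based metric. Theorem 5 gives an independent reason for it: no smaller power handles even two thin components.

## 4 Examples

Weights are equal unless stated otherwise.

| Coordinate sets | Noise levels with geodesic log-concavity |
|---|---|
| $\{12,34\}$ or $\{1,23\}$, any weights | none |
| $\{13,14,23,24\}$ with $w_{13}w_{24}\ne w_{14}w_{23}$ | none |
| The seven lines of the Fano plane | none |
| Bases of the binary matroid $S_8$ | all levels near $1$, none near $0$ |
| Spanning trees of a connected graph | all |

The last two rows use the theorems of Choe and Wagner [4] that graphic matroids are Rayleigh, and that a binary matroid is Rayleigh exactly when it has no $S_8$ minor.

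**Central curvature.** For the Fano lines, $C_{ij}(0)=1/7-9/49<0$ for all $i\ne j$. By the curvature formulas of [1], all coordinate sectional curvatures and the Ricci tensor are negative at the origin. However, no two lines differ by a single exchange, so (M1) fails. Negative central curvature, which the star–Ricci diagnostic of [1] rewards, therefore does not certify the global property.

## 5 Conclusion

For subspace stars, geodesic log-concavity has a combinatorial answer at both ends of the noise range. Matroids determine where it is possible, and the Rayleigh condition determines where it persists for thin components.

These results concern exact concavity, and do not measure how much likelihood a path loses when concavity fails. Two further questions remain open: whether the admissible noise levels always form an interval, and what replaces (M1) and (M2) for subspaces without a common orthonormal coordinate system.

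## Appendix A: Related Work

**Geometry of mixtures.** The closest work is [1]. It introduces the metric, proves the case $\alpha=2$ of Lemma 6 for general diagonal stars, and deduces that negative precision covariances suffice. It gives no necessary condition on the arrangement of a star's components. Euclidean modality and log-concavity of mixtures are studied in [6, 7].

**Negative dependence.** Wagner [5] shows that the support of a Rayleigh distribution is a convex delta-matroid, so negative correlation is already known to force exchange properties. Theorem 1 derives a matroid from a weaker, geometric hypothesis and has a converse for all matroids. The construction in Proposition 4 adapts known sources of correlation. Truncations appear in [10], and graphs with many parallel paths appear in an example of large total influence that we recall being attributed to Jerrum.

**Lorentzian polynomials.** Brändén and Huh [8] show that $\sum_{S\in\mathcal F}x^S$ is Lorentzian exactly when $\mathcal F$ is the set of bases of a matroid. That result concerns Euclidean log-concavity in $x$, and our proofs do not use it. The relations in Corollary 3 are those defining representations over the degenerate triangular hyperfield in [9]. By [9, Lemma 1.6], the coefficients of every multiaffine Lorentzian polynomial satisfy them. Our class is strictly larger, since it contains all positive weights on the $2$-subsets of $[4]$.

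## Appendix B: Notation and Matroid Background

We write $\mathbf 1_S$ for an indicator vector, $v(S)=\sum_{i\in S}v_i$, and $W=1/\pi_*$. The following facts are standard [11].

- Any two bases of a matroid are joined by a sequence of single exchanges.
- The bases in $E_U$ are exactly the unions of a basis of the restriction $M|U$ with a basis of the contraction $M/U$.
- For any chain of sets $U$, the greedy algorithm gives one basis lying in all the corresponding events $E_U$.

The *base polytope* of a matroid is the convex hull of the indicators of its bases. We use two polyhedral theorems.

**Edge theorem [12].** A nonempty family of sets of equal size is the set of bases of a matroid if and only if every edge of the convex hull of its indicators is parallel to some $e_i-e_j$.

**Edmonds' theorem [13].** The base polytope of a matroid on $U$ is

$$\{x\ge0:\ x(U)=\operatorname{rk}U,\ \ x(V)\le\operatorname{rk}V\text{ for all }V\subseteq U\}.$$

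The intersection of two base polytopes on $U$ is the convex hull of the indicators of the common bases.

## Appendix C: Geometric Derivations

Sections C.2 and C.4 prove Theorem 1 and the middle column of Theorem 5. Section C.5 proves Theorem 2 and the last column.

### C.1 The second derivative along a geodesic

**Lemma 6.** *Along a geodesic of $P^\alpha$ with velocity $u$, put $v_i=z_iu_i$. The second derivative of $-\log p$ is*

$$H(z,u)=u^\top Pu+(\alpha-1)\,v^\top Cv-\alpha\sum_{i,j}C_{ij}\Big(\frac{\rho_i}{\rho_j}\Big)^{\alpha-1}h_j\,u_i^2.\tag{2}$$

*Proof.* For $f=-\log p$, we have $\partial_if=\rho_iz_i$ and $\partial_j\rho_i=-C_{ij}z_j$. Hence $\dot\rho_i=-(Cv)_i$. The geodesic equation $\frac{d}{dt}(\rho_i^\alpha u_i)=\frac12\sum_j\partial_i(\rho_j^\alpha)u_j^2$ becomes

$$\rho_i\dot u_i=\alpha(Cv)_iu_i-\frac\alpha2z_i\sum_jC_{ij}\Big(\frac{\rho_j}{\rho_i}\Big)^{\alpha-1}u_j^2.$$

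Substitute this into $\ddot f=u^\top Pu-v^\top Cv+\sum_iz_i\rho_i\dot u_i$. ∎

Geodesic log-concavity means that $H\ge0$ for all $z,u$. We need two other forms of (2). First,

$$H(z,e_i)=\rho_i+(\alpha-2)h_iC_{ii}-\alpha\sum_{l\ne i}C_{il}\Big(\frac{\rho_i}{\rho_l}\Big)^{\alpha-1}h_l.\tag{3}$$

Second, suppose $\alpha\ge2$ and all $h_i>0$. By continuity, such points suffice for proving $H\ge0$. Put $\theta_i=(\kappa/\rho_i)^{\alpha-1}\ge1$ and $y_i=v_i/\theta_i$. Since $\alpha-1\ge\alpha/2$ and $C\succeq0$,

$$H\ge u^\top Pu+\frac\alpha2G,\qquad G=\sum_{i,j}C_{ij}\theta_i\theta_j\Big(y_iy_j-\frac{h_j}{h_i}y_i^2\Big).\tag{4}$$

### C.2 Necessity of the matroid conditions

**Proposition 7.** *Suppose $\alpha\ne1$ and $H\ge0$ everywhere for some $\kappa>1$. If $\alpha<2$, then $\mathcal F$ has one maximal member. If $\alpha\ge2$, then $\pi$ is matroidal.*

*Proof.* Take $c\in[0,\infty)^d$ and $\eta\in\mathbb R^d$, with $\eta_i>0$ wherever $c_i=0$. Set $h=Tc+\eta$ and $z_i=\sqrt{2h_i}$. As $T\to\infty$, the responsibilities converge to the law proportional to $\pi_Se^{\eta(S)}$ on the family $\mathcal F_c$ of maximizers of $c(S)$. Dividing (2) by $T$ gives

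$$2(\alpha-1)\operatorname{Var}\Big[\sum_i\sqrt{c_i}\,u_iX_i\Big]\ge\alpha\operatorname{Cov}\Big[\sum_i\rho_i^{\alpha-1}u_i^2X_i,\ \sum_jc_j\rho_j^{1-\alpha}X_j\Big],\tag{5}$$

with all quantities evaluated under the limiting law.

*Step 1: edges.* Let $\mathcal Q=\operatorname{conv}\{\mathbf 1_S:S\in\mathcal F\}-[0,\infty)^d$. A bounded edge of $\mathcal Q$ is exposed by a strictly positive $c$. A segment contains at most two vertices of the cube, so $\mathcal F_c=\{S,S'\}$. The sets $D=S\setminus S'$ and $D'=S'\setminus S$ satisfy $c(D)=c(D')>0$. Scale $c$ so that this value is $1$.

As $\eta$ varies, $t=\gamma_S$ takes every value in $(0,1)$. We have $\rho_i=\kappa-t$ on $D$ and $\rho_i=\kappa-1+t$ on $D'$. The number

$$\lambda=\Big(\frac{\kappa-t}{\kappa-1+t}\Big)^{\alpha-1}$$

therefore ranges over an open interval containing $1$. After division by $t(1-t)$, inequality (5) reads

$$2(\alpha-1)\Big(\sum_{D}\sqrt{c_i}\,u_i-\sum_{D'}\sqrt{c_i}\,u_i\Big)^2\ge\alpha(1-\lambda)\sum_Du_i^2+\alpha(1-\lambda^{-1})\sum_{D'}u_i^2.$$

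Taking $\lambda=1$ gives $\alpha>1$. If $|D|\ge2$, take $\lambda<1$ and a nonzero $u$ supported on $D$ with $\sum_D\sqrt{c_i}\,u_i=0$. This violates the inequality. Hence $|D|=1$, and likewise $|D'|=1$.

The difference of the two sides is now a quadratic form in two variables, with determinant $\alpha(\alpha-2)(\lambda-1)^2/\lambda$. Thus $\alpha\ge2$. In summary, a bounded edge can exist only if $\alpha\ge2$, and it is then parallel to some $e_i-e_j$.

*Step 2: maximal sets.* Each maximal $S$ gives a vertex of $\mathcal Q$, exposed by $c=\mathbf 1_S+\frac1{2d}\mathbf 1_{[d]}$. The vertices and bounded edges of a pointed polyhedron form a connected graph. If $\alpha<2$, there is therefore only one maximal set.

If $\alpha\ge2$, all maximal sets have the same size. Their indicators span the face of $\mathcal Q$ exposed by $\mathbf 1_{[d]}$, whose edges are bounded edges of $\mathcal Q$. The edge theorem gives (M1).

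*Step 3: factorization.* Let $\alpha\ge2$, fix $U$, and let $Ja$ and $Jb$ be bases of $M|U$ differing by one exchange. Take $c=2\cdot\mathbf 1_J+e_a+e_b$. No member of $\mathcal F$ contains $Jab$, so $\mathcal F_c$ consists of the sets with $S\cap U\in\{Ja,Jb\}$. Define

$$Z_a(\eta)=\sum_{S\cap U=Ja}\pi_Se^{\eta(S\setminus U)},$$

and define $Z_b$ similarly. Both sums are nonempty. Let $t$ be the limiting probability of $a\in S$. For $j\notin U$,

$$C_{ja}=-C_{jb}=t(1-t)\,\partial_j\log(Z_a/Z_b).$$

With $u=e_j$, inequality (5) becomes

$$\big[(\kappa-t)^{1-\alpha}-(\kappa-1+t)^{1-\alpha}\big]\,\partial_j\log(Z_a/Z_b)\le0.$$

Varying $\eta_a$ gives the bracket either sign without changing $Z_a$ or $Z_b$. Hence $Z_a/Z_b$ is constant on $(0,\infty)^{[d]\setminus U}$.

By linear independence of exponentials, $S\setminus U$ has the same conditional law under $\pi$ given $S\cap U=Ja$ as given $S\cap U=Jb$. Single exchanges connect all bases of $M|U$, which proves (M2). ∎

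### C.3 Covariance estimates

In this section $\pi$ is matroidal. Let $C^U$ be the covariance matrix of $X$ under $\gamma$ conditioned on $E_U$. By (M2), $C^U_{ij}=0$ when $U$ contains exactly one of $i,j$.

**Lemma 8.** *Let $h\ge0$ and $0\le s<t\le\max_lh_l$. There is a set $U$ with $\{l:h_l\ge t\}\subseteq U\subseteq\{l:h_l>s\}$ such that $\gamma(E_U)\ge1/W$. Moreover, conditioning on $E_U$ changes the covariance of any two $[0,1]$-valued variables by at most $2Wd/(t-s)$.*

*Proof.* Put $U_\tau=\{l:h_l>\tau\}$. At most $d-1$ of the $h_l$ lie in $(s,t)$. Thus $U_\tau$ equals a fixed set $U$ on a subinterval of length at least $(t-s)/d$.

Choose a basis $B$ lying in every $E_{U_\tau}$. For $S\in\mathcal F$,

$$h(B)-h(S)=\int_0^\infty\big(\operatorname{rk}U_\tau-|S\cap U_\tau|\big)\,d\tau.$$

This is nonnegative, and is at least $(t-s)/d$ outside $E_U$. It follows that $\gamma(E_U)\ge\gamma_B\ge\pi_B\ge1/W$ and $\gamma(E_U^c)\le We^{-(t-s)/d}$.

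Conditioning changes each of the three expectations in a covariance by at most $\gamma(E_U^c)$. Finally, $3e^{-x}\le2/x$ for $x>0$. ∎

The next inequality takes the place of negative correlation. Its constant does not depend on $h$.

**Lemma 9.** *For all $h,v\in\mathbb R^d$, all $U\subseteq[d]$ and all $i\ne j$ with $i\in U$,*

$$|C^U_{ij}|\,(v_i-v_j)^2\le W^2\,v^\top C^Uv.$$

*Proof.* We may assume $j\in U$, since otherwise the left side vanishes. Fix a value $R$ taken by $S\setminus U$ on $E_U$. By (M2), conditionally on $E_U$ the set $B=S\cap U$ ranges over all bases of $M|U$, with law proportional to $\nu_Be^{h(B)}$. Here $\nu_B=\pi_{B\cup R}\ge1/W$ and $\sum_B\nu_B\le1$. Independence also gives $v^\top C^Uv\ge\operatorname{Var}[v(B)]$.

We use the standard device of two independent copies $B,B'$. Put

$$\xi=\mathbf 1_B-\mathbf 1_{B'},\qquad x=\tfrac12(\mathbf 1_B+\mathbf 1_{B'}).$$

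Then $2C^U_{ij}=\mathbb E[\xi_i\xi_j]$ and $2\operatorname{Var}[v(B)]=\mathbb E[(v^\top\xi)^2]$. It suffices to show, for each possible $x$, that

$$\big|\mathbb E[\xi_i\xi_j\mid x]\big|\,(v_i-v_j)^2\le W^2\,\mathbb E[(v^\top\xi)^2\mid x].\tag{6}$$

Given $x$, the factor $e^{h(B)+h(B')}$ is constant. Each compatible pair therefore has conditional probability proportional to $\nu_B\nu_{B'}$, and this probability is at least $W^{-2}$. We may assume $x_i=x_j=\frac12$, since otherwise $\xi_i\xi_j=0$.

*Case 1: some $V\subseteq U$ with $x(V)=\operatorname{rk}V$ contains exactly one of $i,j$.* For every compatible pair, both $B\cup R$ and $B'\cup R$ lie in $E_V$. Exchange their parts inside $V$. By (M2) for $V$, this is an involution on compatible pairs that preserves $\nu_B\nu_{B'}$. It reverses the sign of $\xi_i\xi_j$, so the left side of (6) is zero.

*Case 2: there is no such $V$.* Every $V\subseteq U$ containing exactly one of $i,j$ then has $x(V)\le\operatorname{rk}V-\frac12$. Hence both points

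$$x^\pm=x\pm\tfrac12(e_i-e_j)$$

lie in the base polytope of $M|U$.

Let $I=\{l:x_l=1\}$ and $D=\{l:x_l=\frac12\}$, and let $N=(M|(I\cup D))/I$. The points $x^\pm$ lie in the face spanned by the bases between $I$ and $I\cup D$. Their restrictions to $D$ therefore lie in the base polytope of $N$. These restrictions sum to $\mathbf 1_D$, so $x^+|_D$ also lies in the base polytope of the dual matroid $N^*$.

By Edmonds' theorem, $x^+|_D$ is a convex combination of indicators of common bases $B_0$ of $N$ and $N^*$. Each $B_0$ gives a compatible pair $(I\cup B_0,\ I\cup(D\setminus B_0))$, for which $\xi=2\cdot\mathbf 1_{B_0}-\mathbf 1_D$. Thus $e_i-e_j$ is a convex combination of compatible values of $\xi$.

One of these values satisfies $|v^\top\xi|\ge|v_i-v_j|$. Its conditional probability is at least $W^{-2}$, and $|\xi_i\xi_j|\le1$, so (6) follows. ∎

**Lemma 10.** *If all $h_l>0$, then for all $i\ne j$ and $y\in\mathbb R^d$,*

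$$|C_{ij}|\,|h_i-h_j|\le2Wd,\tag{7}$$

$$\Big|\sum_lC_{il}\Big|\le\frac{2Wd^2}{h_i},\tag{8}$$

$$|C_{ij}|\,(y_i-y_j)^2\le W^3\,y^\top Cy+4Wd\Big(\frac{y_i^2}{h_i}+\frac{y_j^2}{h_j}\Big).\tag{9}$$

*Proof.* For (7), assume $h_i>h_j$ and apply Lemma 8 with $(s,t)=(h_j,h_i)$. The resulting $U$ separates $i$ from $j$, so $C^U_{ij}=0$.

For (8), take $(s,t)=(0,h_i)$. Given $E_U$, the variable $|S|=\operatorname{rk}U+|S\setminus U|$ is independent of $X_i$. Apply Lemma 8 to $X_i$ and $|S|/d$.

For (9), assume $h_i\ge h_j$ and again take $(s,t)=(0,h_i)$. Then $|C_{ij}|\le|C^U_{ij}|+2Wd/h_i$. The law of total variance gives $y^\top C^Uy\le W\,y^\top Cy$. Now use Lemma 9 and $(y_i-y_j)^2\le2y_i^2+2y_j^2$. ∎

### C.4 Sufficiency for nearly spherical components

**The case $\alpha\ge2$.** Let $\pi$ be matroidal, and use the notation of (4). Put $\Lambda=\sum_iy_i^2/h_i$, so that $\Lambda\le2\|u\|^2$. Let $\delta=1/(d^2W^3)$, and take $\kappa$ large enough that

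$$\Big(\frac\kappa{\kappa-1}\Big)^{2(\alpha-1)}\le1+\delta.\tag{10}$$

Then $1\le\theta_i\theta_j\le1+\delta\le2$. Rearranging the definition of $G$ gives

$$G=y^\top Cy-\sum_iy_i^2\sum_jC_{ij}-\sum_{i<j}C_{ij}(\theta_i\theta_j-1)(y_i-y_j)^2+\sum_{i,j}C_{ij}\theta_i\theta_j(h_i-h_j)\frac{y_i^2}{h_i}.$$

We bound the last three terms in absolute value:

- By (8), the first is at most $2Wd^2\Lambda$.
- By (9), the second is at most $\delta(d^2W^3y^\top Cy+4Wd^2\Lambda)\le y^\top Cy+4\Lambda$.
- By (7), the third is at most $4Wd^2\Lambda$.

Hence $G\ge-10Wd^2\Lambda$, and (4) yields

$$H\ge(\kappa-1-10\alpha Wd^2)\|u\|^2.$$

This is nonnegative for large $\kappa$. When $\alpha=2$, both (10) and nonnegativity hold once $\kappa-1\ge20d^2W^3$. Since $\sigma^2/\varepsilon^2=1+1/(\kappa-1)$, this proves Theorem 1 together with Proposition 7.

**The case $\alpha=1$.** For arbitrary $\pi$, put $\Delta_S=\max_{S'\in\mathcal F}h(S')-h(S)$. Then $\gamma_S\le W\pi_Se^{-\Delta_S}$, so $\operatorname{Cov}_\gamma[X_i,h(S)]\le\mathbb E_\gamma\Delta_S\le W$. By (2),

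$$H=\sum_iu_i^2\big(\rho_i-\operatorname{Cov}_\gamma[X_i,h(S)]\big),$$

which is nonnegative for $\kappa\ge1+W$.

**One maximal member.** Let $B$ be the only maximal set. If $i\notin B$, then $X_i=0$. If $i\in B$, the preceding bound on $\gamma_S$ gives $1-m_i\le We^{-h_i}$. Since $|C_{ij}|\le1-m_i$, we obtain $|C_{ij}|\le We^{-\max(h_i,h_j)}$ for all $i,j$.

Both $|C_{ij}z_iz_j|$ and $|C_{ij}|h_j$ are therefore at most $W$. For $\kappa\ge2$, we also have $\frac12\le\rho_i/\rho_j\le2$. The last two terms of (2) are then $O(\|u\|^2)$ uniformly in $z$ and $\kappa$, while the first is at least $(\kappa-1)\|u\|^2$. This completes the middle column of Theorem 5. ∎

### C.5 The small-noise limit

**Sufficiency for $\alpha\ge2$.** Pairing the terms $(i,j)$ and $(j,i)$ in (4), as in [1], gives

$$G=-\sum_{i<j}C_{ij}\theta_i\theta_jh_ih_j\Big(\frac{y_i}{h_i}-\frac{y_j}{h_j}\Big)^2.$$

Under (R), this is nonnegative for every $\kappa$.

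**Necessity for $\alpha\ge2$.** Suppose $C_{ij}(h^0)>0$ for some $h^0\ge0$ and $i\ne j$. Put $h=h^0+te_j$ with $t\ge0$. Then $C_{ij}=m_j(1-m_j)\beta$, where

$$\beta=\mathbb E[X_i\mid X_j=1]-\mathbb E[X_i\mid X_j=0]>0$$

does not depend on $t$.

Coordinates with constant $X_l$ contribute nothing to the sum in (3), so we omit them. For the others, put $r_l=1-m_l>0$. Since $\gamma_S(h)\ge e^{-t}\gamma_S(h^0)$, we have $r_l\ge e^{-t}r_l(h^0)$. We also have

$$r_j\le\frac{e^{-t}}{m_j(h^0)},\qquad m_j\ge m_j(h^0),\qquad|C_{il}|\le r_l.$$

For fixed $t$, letting $\kappa\downarrow1$ sends $\rho_l$ to $r_l$. Equation (3) gives

$$\begin{aligned}\lim_{\kappa\downarrow1}\rho_i^{1-\alpha}H(z,e_i)&\le\big(1+(\alpha-2)h_i^0\big)r_i^{2-\alpha}+\alpha\sum_{l\ne i,j}h_l^0r_l^{2-\alpha}-\alpha\beta m_j\,t\,r_j^{2-\alpha}\\&\le e^{(\alpha-2)t}(b_1-b_2t),\end{aligned}$$

where $b_1,b_2>0$ do not depend on $t$.

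Fix $t>b_1/b_2$. At the corresponding point $z$, we have $H(z,e_i)<0$ for all $\kappa$ sufficiently close to $1$. The ratio $\|z\|/\varepsilon=\sqrt\kappa\,\|z\|$ stays bounded. Every precision is at most $\varepsilon^{-2}$, so $p(z)\ge e^{-\|z\|^2/(2\varepsilon^2)}p(0)$. This proves Theorem 2.

**The case $\alpha<2$.** A single Gaussian is log-concave for any constant metric. If $\mathcal F$ has at least two members, some $X_i$ is nonconstant. At $h=te_i$, equation (3) gives

$$\lim_{\kappa\downarrow1}H(z,e_i)=(1-m_i)\big(1-(2-\alpha)t\,m_i\big).$$

This is negative for large $t$, because $m_i<1$ and $m_i\to1$. The proof of Theorem 5 is complete. ∎

### C.6 Components of equal dimension

*Proof of Corollary 3.* We show that, given (M1), the relations on (1) are equivalent to (M2).

Assume (M2), and suppose after relabelling that $w_{Jij}=0$. Then $U=Jij$ has rank at most $r-1$. If either of the other two products is positive, its two bases lie in $E_U$. Exchanging their parts inside $U$ shows that the two products are equal.

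Conversely, assume the relations and fix $U$. Consider the positive matrix $(w_{B_1\cup B_2})$, with rows indexed by bases of $M|U$ and columns by bases of $M/U$. Take two rows differing by an exchange of $i,j$ and two columns differing by an exchange of $k,l$. Let $J$ be the common part of the four bases.

The set $Jij$ has more than $\operatorname{rk}U$ elements in $U$, so $w_{Jij}=0$. The corresponding $2\times2$ minor therefore vanishes. Since exchanges connect all rows and all columns, the matrix has rank one, which is (M2).

With equal weights this matrix is constant, so (M2) is automatic. Theorems 1 and 2 now give all the assertions. ∎

*Proof of Proposition 4.* Fix $\kappa$. For $\ell\ge2$, put $n=2^\ell-1$. Join two vertices by an edge $a$ and by $n$ internally disjoint paths of length $\ell$.

Each path has $n$ proper edge subsets. The forests $F$ of this graph therefore fall into three classes, each of size $n^n$:

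- those containing $a$ and no complete path;
- those containing neither $a$ nor a complete path;
- those containing exactly one complete path and not $a$.

Let $\mu\le\ell/2$ be the mean size of a proper subset of a path. The mean sizes in the three classes are $n\mu+1$, $n\mu$ and $n\mu+\ell-\mu$. For a uniform forest,

$$\operatorname{Cov}[X_a,|F|]=\frac29\Big(1-\frac{\ell-\mu}2\Big)\le\frac29\Big(1-\frac\ell4\Big).$$

Choose $\ell$ so that this is less than $-\kappa$.

Add $3k$ coloops to the graphic matroid and truncate to rank $2k$, where $2k$ exceeds the number of graph edges. A basis consists of a forest $F$ and any $2k-|F|$ new elements. Give the bases equal weights. Set $h=0$ on graph edges and $h=\log2$ on new elements. Under $\gamma$, the probability of $F$ is proportional to

$$2^{-|F|}\binom{3k}{2k-|F|}\Big/\binom{3k}{2k},$$

which tends to $1$ as $k\to\infty$. Thus $\operatorname{Cov}_\gamma[X_a,|F|]<-\kappa$ for large $k$.

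By symmetry, the new elements share one expected precision $\bar\rho\le\kappa$. Equation (3) with $\alpha=2$ gives

$$\frac{H(z,e_a)}{\rho_a}=1+\frac{2\log2}{\bar\rho}\operatorname{Cov}_\gamma[X_a,|F|]<1-2\log2<0.$$

The star is therefore not geodesically log-concave at this noise level. ∎
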